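# ARBITRARY STEPSIZES AND THE WORST-CASE RATE OF THE BERTSEKAS REDUCED-GRADIENT PROJECTION ALGORITHM OVER A SIMPLEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a strongly convex function with Lipschitz continuous gradient and condition number $\kappa$ be minimized over a simplex in $\Re^n$ by the unscaled reduced-gradient projection algorithm of Bertsekas. Luo and Tseng proved linear convergence of this algorithm and noted that its rate, unlike that of gradient projection, may depend on $n$. It is shown that no choice of stepsizes removes this dependence. For all sufficiently large $n$ and $\kappa$, one quadratic function and one starting point are constructed for which every stepsize sequence needs $\Omega(n\kappa\log(1/\epsilon))$ iterations to reach a small relative accuracy $\epsilon$. A constant stepsize attains this order. The stepsizes may depend on the function, may increase the cost, and may differ among the coordinates by a fixed factor, on which the constants then depend. The example has a degenerate solution and very large constants. For Armijo-like rules, a second example gives the same order with an interior solution and moderate constants, for every even $n\ge4$ and all $\kappa$ above an explicit threshold.

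**Key words.** lower bound, convex minimization, linear convergence, reduced-gradient projection, stepsize rules

**AMS subject classifications.** 90C25, 90C60, 65K05

## 1. Introduction

We study the problem

$$
\text{minimize } f(x)\quad\text{subject to } x\in\mathcal X=\Big\{x\in\Re^n \;\Big|\; x\ge0,\ \sum_k x_k=c\Big\},\tag{1.1}
$$

where $c>0$ and $f$ is differentiable and satisfies, for some $\rho\ge\sigma>0$,

$$
\frac\sigma2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac\rho2\|y-x\|^2\quad\forall x,\ \forall y.\tag{1.2}
$$

We write $\kappa=\rho/\sigma$ and denote the optimal solution by $x^*$.

An algorithm of Bertsekas [Ber80], [BeG87] solves (1.1) without projecting onto $\mathcal X$. It selects an index $j$ with the smallest partial derivative, which we call the *pivot*, and sets

$$
x_k'=[x_k-\alpha(\nabla_kf(x)-\nabla_jf(x))]_+\quad\forall k\ne j,\qquad x_j'=c-\sum_{k\ne j}x_k'.\tag{1.3}
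$$

This iteration and its scaled versions are used in data network routing and in traffic assignment [JTPR94]. Luo and Tseng [LuT93] placed (1.3) in a class of reduced-gradient projection algorithms, whose linear convergence they derived from a local error bound. Their paper closes with an observation of a referee: the resulting rate may depend on $n$, while that of gradient projection does not, so the saving per iteration could be lost. They asked whether this dependence really occurs.

A slow example for one stepsize rule would leave open whether a better rule removes the dependence. Stepsizes can indeed change the order of a rate. Gradient projection needs $O(\kappa\log(1/\epsilon))$ iterations with a constant stepsize, but only $O(\kappa^{0.787}\log(1/\epsilon))$ with the silver stepsizes [AlP25], [BoA25]. For unconstrained quadratics, Chebyshev stepsizes reduce the exponent to $1/2$ [You53].

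The lower bounds known to us do not settle the matter. The closest is the sparsity bound for conditional gradient methods [Jag13], [Lan13], [GaH16]. It applies to (1.3) because at most one coordinate becomes positive per iteration, and it shows that $\Omega(n)$ iterations may be needed from a vertex. It does not involve $\kappa$ and says nothing after $n$ iterations, so it does not restrict the linear rate. The sharp bound of Jeong and Hong [JeH26] for gradient descent concerns predetermined stepsizes, with the function chosen after them. The Frank–Wolfe bounds in [CaC68] and [HDZ26] hold in fixed dimension but assume particular stepsize rules. In fact, the example of [HDZ26] can be solved in two iterations with free stepsizes.

Our main result fixes the function first and allows every stepsize sequence afterwards. For all sufficiently large $n$ and $\kappa$, we construct a quadratic $f$ and a point $x^0$ such that every sequence generated by (1.3) satisfies

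$$
\|x^r-x^*\|\ge C_1\exp\Big(-\frac{C_2\,r}{n\kappa}\Big)\|x^0-x^*\|\quad\forall r\ge0,\tag{1.4}
$$

where $C_1,C_2$ are positive absolute constants. The constant stepsize $1/(n\rho)$ gives a rate of the same order. In this range of $n$ and $\kappa$, therefore, the worst-case complexity with the best possible stepsizes is $\Theta(n\kappa\log(1/\epsilon))$ for small $\epsilon$. Neither the factor $n$ nor the factor $\kappa$ can be reduced, even for quadratics. The result extends to diagonal scalings of bounded ratio, with constants depending on that ratio.

In §2 we define the scaled iteration and record the upper bound. In §3 we construct the quadratic and a potential function, and in §4 we prove (1.4). In §5 we give a smaller example for the Armijo-like rule of [LuT93], and we show that (1.4) fails if the scaling is unrestricted. In §6 we discuss limitations and open questions.

All norms are Euclidean, $[\xi]_+=\max\{\xi,0\}$ is applied componentwise, and a prime marks the value of a quantity after one iteration.

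## 2. Technical preliminaries

For $x\in\mathcal X$, define the reduced gradient $\pi\ge0$ by

$$
\pi_k=\nabla_kf(x)-\min_l\nabla_lf(x).
$$

Given any pivot $j$ with $\pi_j=0$ and stepsizes $\alpha_k\ge0$, consider the iteration

$$
\delta_k=\min\{x_k,\alpha_k\pi_k\},\qquad t=\sum_k\delta_k,\qquad x_k'=x_k-\delta_k\ \ (k\ne j),\qquad x_j'=x_j+t.\tag{2.1}
$$

For $\Gamma\ge1$, we call (2.1) a *$\Gamma$-scaled iteration* if there is an $\alpha\ge0$ with

$$
\alpha\le\alpha_k\le\Gamma\alpha\quad\forall k.\tag{2.2}
$$

The case $\Gamma=1$ is (1.3). We impose no upper bound on $\alpha$ and no descent condition.

The value of $c$ is immaterial. Replacing $f(x)$ by $f(cx)/c^2$ maps the problem and its iterates to the unit simplex and preserves $\sigma$, $\rho$, and the stepsizes.

The following upper bound is the standard variable-metric estimate. We include its proof for completeness.

LEMMA 2.1. *Under (1.2), the iteration (1.3) with $\alpha=1/(n\rho)$ satisfies*

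$$
f(x')-f(x^*)\le\Big(1-\frac1{n\kappa}\Big)(f(x)-f(x^*)).
$$

*Proof.* For $y\in\mathcal X$ we have $\langle\nabla f(x),y-x\rangle=\langle\pi,y-x\rangle$. Hence $x'$ minimizes over $\mathcal X$ the function

$$
Q(y)=f(x)+\langle\nabla f(x),y-x\rangle+\frac{n\rho}2\sum_{k\ne j}(y_k-x_k)^2.
$$

The entries of $y-x$ sum to zero, so $\|y-x\|^2\le n\sum_{k\ne j}(y_k-x_k)^2$. Thus $f\le Q$ on $\mathcal X$. For $\lambda\in[0,1]$, (1.2) now gives

$$
f(x')\le Q(x+\lambda(x^*-x))\le f(x)-\lambda(f(x)-f(x^*))+\tfrac12(n\rho\lambda^2-\sigma\lambda)\|x-x^*\|^2.
$$

Take $\lambda=1/(n\kappa)$. □

## 3. A quadratic program and its potential

In this section we build $f$ from blocks of fixed size and attach a potential to each block. As long as the potential is small, it can decrease only when the pivot lies in its block. This will give the factor $n$. A bound on the size of the decrease will give the factor $\kappa$.

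Fix an integer $\Gamma\ge1$ and let

$$
q=128\Gamma,\qquad K=16\Gamma,\qquad A=128(K-1).
$$

For $\kappa\ge48q^4$, let

$$
\nu=12q^2/\kappa,\qquad\text{so that}\quad q^2\nu\le\tfrac14.\tag{3.1}
$$

A *block* has $2q+3$ coordinates. They are $b_0,b_1,b_2$ and $a_{s,k}$, for $s=1,2$ and $k=1,\dots,q$. We call $a_{s,1},\dots,a_{s,q}$ *side $s$* of the block and write $\bar s=3-s$ for the other side. Put

$$
u_{s,k}=a_{s,k}-1,\qquad U_s=\sum_ku_{s,k},\qquad U=\tfrac12(U_1+U_2),
$$

$$
z_s=b_s+\tfrac12U_s+\tfrac14U_{\bar s},\qquad M=U_1+U_2+b_1+b_2+(b_0-1).
$$

The cost of the block is

$$
h=\frac12\big(M^2+z_1^2+z_2^2\big)+\frac{(U_1-U_2)^2}{512}+\frac\nu2\|u\|^2.\tag{3.2}
$$

Divide the $n$ coordinates into $N=\lfloor n/(2q+3)\rfloor$ blocks and some leftover coordinates. Let $f$ be the sum of the block costs and of $\frac\nu2(x_k-1)^2$ over the leftover coordinates.

Let $x^*$ have $b_1=b_2=0$ in every block and all other coordinates equal to 1, and take $c=n-2N$. Then $x^*\in\mathcal X$ and $f(x^*)=0$, so $x^*$ is optimal. We write $e=x-x^*$ and let $e^{(i)}$ be its restriction to block $i$. The quantity $M$ of block $i$ is the sum of the entries of $e^{(i)}$.

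LEMMA 3.1. *The function $f$ satisfies (1.2) with $\sigma=\nu/(4q)$ and $\rho=3q$, so that $\rho/\sigma=\kappa$.*

*Proof.* It suffices to consider one block. Adding the norms of the Hessians of the terms in (3.2) gives

$$
\|\nabla^2h\|\le(2q+3)+2(1+5q/16)+q/128+\nu\le3q.
$$

For the lower bound we use

$$
b_s=z_s-\tfrac12U_s-\tfrac14U_{\bar s},\qquad b_0-1=M-z_1-z_2-\tfrac12U.\tag{3.3}
$$

Since $|M|,|z_s|\le\sqrt{2h}$, $\|u\|\le\sqrt{2h/\nu}$, and $q\ge128$, we obtain

$$
\|e^{(i)}\|\le\|u\|+|U_1|+|U_2|+|M|+2|z_1|+2|z_2|\le(6+\sqrt{2q})\sqrt{2h/\nu}\le2\sqrt{2qh/\nu}.
$$

This says that $h\ge\frac\sigma2\|e^{(i)}\|^2$. □

For $x\in\mathcal X$ and a given block, define

$$
d=\max_{s,k}[-u_{s,k}]_+,\qquad F_s=qb_s+U_s-KU_{\bar s},\qquad G=(7K-1)[-U]_+.
$$

Note that $0\le d\le1$. The *potential* of the block is

$$
\chi=\max\{F_1,\ F_2,\ G+A\nu d\}+\tfrac12d.\tag{3.4}
$$

From $|U_s|\le\sqrt q\,\|e^{(i)}\|$, $K=q/8$, and $A\nu\le1$, we get

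$$
\tfrac12d\le\chi\le q^2\|e^{(i)}\|.\tag{3.5}
$$

The terms in (3.4) have different roles. The quantities $G$ and $d$ measure shortages on the sides, and only a pivot on a side can reduce them. At such a pivot, one of the $F_s$ turns out to be nearly as large as $G$, and the mass received by the pivot increases it. Removing mass from $b_s$ lowers $F_s$. However, when $F_s$ is the largest term, this loss is offset by the mass removed from the $q$ coordinates of side $\bar s$.

To prove these assertions, let $p_0,p_1,p_2$ be the entries of $\pi$ at $b_0,b_1,b_2$, and let $\pi_{s,k}$ be its entry at $a_{s,k}$. Put

$$
P=p_0+p_1+p_2,\qquad R_s=\sum_k\pi_{s,k},\qquad\omega_s=\frac{F_s+(7K-1)U}{A}-\nu d.
$$

The partial derivatives of $f$ at $b_0$ and $b_s$ are $M$ and $M+z_s$, so $z_s=p_s-p_0$. Since $b_1,b_2\ge0$, it follows that

$$
|z_s|\le P,\qquad\tfrac32U\le z_1+z_2\le P.\tag{3.6}
$$

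Differentiating (3.2) with respect to $a_{s,k}$ gives

$$
\pi_{s,k}=\Big(\frac{p_0}4+\frac{p_s}2+\frac{p_{\bar s}}4\Big)+\frac{U_s-U_{\bar s}}{256}+\nu u_{s,k}.\tag{3.7}
$$

The term in parentheses lies between $P/4$ and $P/2$.

LEMMA 3.2. *The following hold for every $x\in\mathcal X$, every block, and $s=1,2$.*

(a) *$\pi_{\bar s,k}\ge P/8+\omega_s$ for all $k$, and $R_s\le q(P-\omega_s)$.*

(b) *$17R_{\bar s}\ge KU_{\bar s}-U_s$.*

(c) *If $\pi_{s,k}=0$ for some $k$, then $\omega_s\ge-2\nu d$ and $F_s\ge G+A(P/16-\nu d)$.*

*Proof.* Let $Y=U_{\bar s}-U_s$. Then $U_s=U-Y/2$, $U_{\bar s}=U+Y/2$, and $b_s=z_s-3U/4+Y/8$. Since $q=8K$,

$$
F_s+(7K-1)U=8Kz_s+\tfrac12(K-1)Y.
$$

Divide by $A$ and use $8K/A\le1/15$ and (3.6). This yields

$$
\Big|\omega_s+\nu d-\frac Y{256}\Big|\le\frac P{15}.\tag{3.8}
$$

(a) By (3.7) and (3.8),

$$
\pi_{\bar s,k}\ge P/4+Y/256-\nu d\ge P/8+\omega_s.
$$

Since $b_s\ge0$ and $U_{\bar s}\ge-qd$, we have $U_s\le2z_s-U_{\bar s}/2\le2P+qd/2$. Summing (3.7) over $k$ and using (3.8) again gives

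$$
R_s\le q\big(P/2+P/15-\omega_s-\nu d\big)+\nu(2P+qd/2)\le q(P-\omega_s).
$$

(b) Let

$$
V=KU_{\bar s}-U_s=(K-1)U+\tfrac12(K+1)Y,\qquad\lambda=\frac{\Gamma+\nu}{K+1}\ge\frac1{17}.
$$

By (3.7), $R_{\bar s}\ge qP/4+\Gamma Y/2+\nu(U+Y/2)$. Hence

$$
R_{\bar s}-\lambda V\ge qP/4-\big(\lambda(K-1)-\nu\big)U.
$$

The factor $\lambda(K-1)-\nu$ lies in $[0,\Gamma]$, and $U\le2P/3$. So the right-hand side is nonnegative. Together with $R_{\bar s}\ge0$, this proves (b).

(c) If $\pi_{s,k}=0$, then (3.7) gives $Y/256\ge P/4-\nu d$. By (3.8),

$$
\omega_s+\nu d\ge P/8-\nu d,
$$

which proves the first claim. The second follows from this inequality, the identity

$$
F_s=G+A(\omega_s+\nu d)-(7K-1)[U]_+,
$$

and the bounds $[U]_+\le2P/3$ and $\frac23(7K-1)\le A/16$. □

We can now describe the effect of one iteration on the potential.

LEMMA 3.3. *Consider a $\Gamma$-scaled iteration and a block for which $\chi'<\min\{\chi,\frac12\}$. Then the pivot lies on a side $s$ of this block, $P\le32\nu$, and*

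$$
\chi'\ge\big(1-q^2\nu(1+\alpha)\big)\chi+\tfrac12\tau,\tag{3.9}
$$

*where $\tau$ is the sum of the $\delta_k$ over all coordinates of $x$ not on that side. If $\alpha\ge2$, then also $\chi'\ge\tau$.*

*Proof.* Suppose that $\delta_k<\alpha_k\pi_k$ for a coordinate on either side of the block. That coordinate is not the pivot and is set to zero. Then $d'=1$ and $\chi'\ge\frac12$, contrary to the hypothesis. Thus $\delta_k\ge\alpha\pi_k$ on both sides. The bound $\delta_k\le\Gamma\alpha\pi_k$ holds for all coordinates.

Let $s$ be such that the pivot is not on side $\bar s$. By Lemma 3.2(a) and $K/8=2\Gamma$, subtracting $\delta$ from $x$ changes $F_s$ by at least

$$
\alpha\big(KR_{\bar s}-\Gamma R_s-\Gamma qp_s\big)\ge\alpha q\big(K(P/8+\omega_s)-\Gamma(P-\omega_s)-\Gamma P\big)=\alpha q(K+\Gamma)\omega_s.
$$

This subtraction does not decrease $d$. If the pivot is on side $s$, adding $t$ to it increases $F_s$ by $t$ and decreases $d$ by at most $t$. Otherwise, adding $t$ decreases neither quantity. Therefore

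$$
\chi'\ge F_s+\tfrac12d+\alpha q(K+\Gamma)\omega_s+\begin{cases}t/2&\text{if the pivot is on side }s,\\0&\text{otherwise.}\end{cases}\tag{3.10}
$$

Suppose that $F_s=\max\{F_1,F_2\}>G+A\nu d$. Since $(7K-1)U\ge-G$, we have $\omega_s>0$. By Lemma 3.2(a), the pivot is not on side $\bar s$. Then (3.10) gives $\chi'\ge\chi$, a contradiction. Hence

$$
F_1,F_2\le G+A\nu d,\qquad\chi=G+A\nu d+\tfrac12d.\tag{3.11}
$$

If the pivot were on neither side, then $G'\ge G$ and $d'\ge d$, and again $\chi'\ge\chi$. So the pivot is on some side $s$.

Lemma 3.2(c) and (3.11) now give $P\le32\nu d\le32\nu$ and $F_s+d/2\ge\chi-2A\nu d$. Inserting the latter bound and $\omega_s\ge-2\nu d$ into (3.10), we obtain

$$
\chi'\ge\chi-2\nu d\big(A+\alpha q(K+\Gamma)\big)+t/2.
$$

This implies (3.9), because $d\le2\chi$, $4A\le q^2$, $4(K+\Gamma)\le q$, and $t\ge\tau$.

Finally, $b_s'\ge0$, $U_s'=U_s+\tau$, and $U_{\bar s}'\le U_{\bar s}-\alpha R_{\bar s}$. Thus

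$$
\chi'\ge F_s'\ge\tau-(KU_{\bar s}-U_s)+K\alpha R_{\bar s}.
$$

If $\alpha\ge2$, then $K\alpha\ge17$, and Lemma 3.2(b) gives $\chi'\ge\tau$. □

## 4. Convergence under arbitrary stepsizes

In this section we prove the lower bound. For $\alpha\le1$, (3.9) limits the relative loss of potential to $O(1/\kappa)$. For long steps the loss term is larger, and we must offset it by $\tau$. The next lemma is an error bound that serves this purpose. It bounds $\tau$ from below in terms of the distance of the other coordinates from their optimal values. Let

$$
\ell=\frac{\sigma}{96qn},\qquad\theta=1-2q^2\nu.
$$

LEMMA 4.1. *Suppose that the pivot of a $\Gamma$-scaled iteration lies on side $s$ of block $i$, and that $P\le32\nu$ in this block. Let $\tau$ be as in Lemma 3.3, let $O$ be the set of coordinates outside block $i$, and let $E=\|e_O\|$. Then*

$$
\tau\ge\min\Big\{\ell,\ \frac{\min\{1,\alpha\nu\}}{64q}E\Big\}.
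$$

*Proof.* We may assume that $\alpha>0$ and $E>0$. If some coordinate not on the pivot's side has $x_k\ge\frac12$ and $\pi_k\ge\sigma E$, then $\tau\ge\min\{\frac12,\alpha\sigma E\}$, which suffices. So assume that, for all coordinates not on that side,

$$
x_k\ge\tfrac12\quad\Longrightarrow\quad\pi_k<\sigma E.\tag{4.1}
$$

Let $m=\min_l\nabla_lf(x)$. In terms of the quantities of block $i$, we have $m=M-p_0$. If $M\le0$, then $mM\ge0$. If $M>0$, then (3.3) and (3.6) give $b_0\ge1-4P/3\ge\frac12$, so $p_0<\sigma E$ by (4.1). In this case

$$
mM=M^2-p_0M\ge-p_0^2/4\ge-\sigma^2E^2/4.
$$

Now $f$ is separable between block $i$ and $O$, and $\sum_{k\in O}e_k=-M$. In both cases, therefore,

$$
\sum_{k\in O}\pi_ke_k=\sum_{k\in O}\nabla_kf(x)e_k+mM\ge\sigma E^2+mM\ge\tfrac12\sigma E^2.\tag{4.2}
$$

Let $\bar\pi=\max_{k\in O}\pi_k$. For $k\in O$ with $e_k>0$ we have $x_k\ge e_k$, and so

$$
\pi_ke_k=\min\{e_k,\alpha\pi_k\}\max\{\pi_k,e_k/\alpha\}\le\delta_k\max\{\bar\pi,E/\alpha\}.
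$$

Summing over these $k$ and using (4.2), we obtain

$$
\tau\ge\min\Big\{\frac{\sigma E^2}{2\bar\pi},\ \frac{\alpha\nu E}{8q}\Big\}.\tag{4.3}
$$

It remains to bound $\bar\pi$. We always have $\bar\pi\le2\rho\|e\|\le12qn$. If $E>\frac12$, the first term in (4.3) is therefore at least $\ell$.

If $E\le\frac12$, then (4.1) gives $\pi_k<\sigma E$ for every $k\in O$ with $x_k^*=1$. In any block other than $i$, (3.7) then yields

$$
2\sigma E\ge\pi_{1,1}+\pi_{2,1}\ge P/2-2\nu E,
$$

so $p_1,p_2\le P\le8\nu E$ in that block. Hence $\bar\pi\le8\nu E$, and the first term in (4.3) is at least $E/(64q)$. □

Let $\chi_i$ be the potential of block $i$, and let $\psi_i=\min\{\chi_i,\ell\}$. Lemmas 3.3 and 4.1 combine into an estimate in which the stepsize no longer appears.

LEMMA 4.2. *In any $\Gamma$-scaled iteration, $\psi_i'\ge\psi_i$ if block $i$ does not contain the pivot. If it does, then*

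$$
\psi_i'\ge\min\Big\{\theta\psi_i,\ q^{-6}\Big(\sum_{l\ne i}\psi_l^2\Big)^{1/2}\Big\}.\tag{4.4}
$$

*Proof.* If $\chi_i'\ge\min\{\chi_i,\frac12\}$, then $\psi_i'\ge\psi_i$. Otherwise Lemma 3.3 applies, so the pivot is in block $i$ and Lemma 4.1 applies as well. Put

$$
\xi=q^2\nu\alpha,\qquad T=\min\{\ell,\ E/(128q^3)\}.
$$

If $\xi\le\frac12$, then Lemma 4.1 gives $\tau\ge2\xi T$. By (3.9),

$$
\chi_i'\ge(1-q^2\nu-\xi)\chi_i+\xi T\ge(1-\xi)\theta\chi_i+\xi T\ge\min\{\theta\chi_i,T\}.
$$

If $\xi>\frac12$, then $\alpha\nu>1/(2q^2)$, and $\alpha>2$ by (3.1). Hence $\chi_i'\ge\tau\ge T$.

Finally, (3.5) gives $E\ge q^{-2}(\sum_{l\ne i}\psi_l^2)^{1/2}$. Since $q\ge128$, (4.4) follows in both cases. □

By (4.4), a block can lose more than the fraction $1-\theta$ of its potential only if it remains among the blocks of largest potential. We therefore leave those blocks out and follow the product of the other potentials.

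THEOREM 4.3 (lower bound). *Let $\Gamma\ge1$ be an integer, $q=128\Gamma$, $\kappa\ge48q^4$, and $n\ge6q^{13}$. Let $f$ and $\mathcal X$ be as in §3, and put*

$$
\beta=\exp\Big(-\frac{288q^5}{n\kappa}\Big).
$$

(a) *Suppose that $x^0\in\mathcal X$ has some $a_{s,k}<1$ in each block, as do all vertices of $\mathcal X$ and its barycenter. Then every sequence generated from $x^0$ by $\Gamma$-scaled iterations satisfies*

$$
\liminf_{r\to\infty}\|x^r-x^*\|^{1/r}\ge\beta.
$$

(b) *There is an $x^0\in\mathcal X$, $x^0\ne x^*$, from which every such sequence satisfies, for all $r\ge0$,*

$$
\|x^r-x^*\|\ge\frac{\beta^r}{4q^2}\|x^0-x^*\|,\qquad f(x^r)-f(x^*)\ge\frac{\beta^{2r}}{64q^5}\big(f(x^0)-f(x^*)\big).
$$

*Proof.* We have $N\ge n/(3q)\ge2q^{12}$. Let $L=N-q^{12}$, so that $L\ge N/2\ge n/(6q)$. Let $\Pi$ be the product of the $L$ smallest of $\psi_1,\dots,\psi_N$. This is a nondecreasing function of each $\psi_i$. We claim that every iteration satisfies

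$$
\Pi'\ge\theta\Pi.\tag{4.5}
$$

If the pivot is a leftover coordinate, this follows at once from Lemma 4.2. Suppose that it lies in block $i$. By monotonicity, we may hold $\psi_l$ fixed for $l\ne i$. Arrange these $N-1$ numbers as $\zeta_1\le\dots\le\zeta_{N-1}$. Then

$$
\Pi=\zeta_1\cdots\zeta_{L-1}\min\{\psi_i,\zeta_L\}.
$$

The $q^{12}$ numbers $\zeta_L,\dots,\zeta_{N-1}$ are all at least $\zeta_L$. Hence (4.4) gives $\psi_i'\ge\min\{\theta\psi_i,\zeta_L\}$, which proves (4.5).

Let $\psi^0$ be the smallest of the $\psi_i$ at $x^0$. Since $\theta=1-24q^4/\kappa\ge\frac12$, we have $\theta\ge\exp(-48q^4/\kappa)$, and so $\theta^{1/L}\ge\beta$. By (3.5), the arithmetic-geometric mean inequality, and (4.5),

$$
\|x^r-x^*\|\ge q^{-2}\sqrt L\;\Pi(x^r)^{1/L}\ge q^{-2}\sqrt{N/2}\;\psi^0\beta^r.\tag{4.6}
$$

In (a), every block has $d>0$ at $x^0$. Thus $\psi^0>0$, and the claim follows from (4.6).

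For (b), obtain $x^0$ from $x^*$ by setting $a_{1,1}=1-\ell$ and $a_{1,2}=1+\ell$ in every block. Then $\psi^0\ge\ell/2$ and $\|x^0-x^*\|=\ell\sqrt{2N}$, so (4.6) gives the first inequality. The second follows from it, since

$$
f(x^0)=\frac\nu2\|x^0-x^*\|^2,\qquad f(x^r)\ge\frac\nu{8q}\|x^r-x^*\|^2.\qquad\Box
$$

Together with Lemma 2.1, this determines the order of the complexity under the best stepsizes.

COROLLARY 4.4. *Let $\Gamma,q,\kappa,n$ be as in Theorem 4.3, and let $0<\epsilon\le(64q^5)^{-2}$. For a problem (1.1)–(1.2) and a starting point, consider the least number of $\Gamma$-scaled iterations, over all choices of stepsizes and of tied pivots, that reduces $f-f(x^*)$ to at most $\epsilon$ times its initial value. Let $r^*$ be the supremum of this number over all problems with $\rho/\sigma=\kappa$ and all starting points. Then*

$$
\frac{n\kappa\log(1/\epsilon)}{1152\,q^5}\le r^*\le\big\lceil n\kappa\log(1/\epsilon)\big\rceil.
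$$

*The same bounds hold if only quadratic functions are admitted.*

## 5. Armijo-like rules and unrestricted scaling

In this section we first narrow and then widen the class of stepsizes. The Armijo-like rule of [LuT93, §5] accepts a stepsize in (1.3) only if

$$
f(x)-f(x')\ge\gamma\alpha\|x-[x-\pi]_+\|^2,\tag{5.1}
$$

where $\gamma$ is the parameter denoted there by $\tau_3$. Under this condition a much smaller example suffices, however the trial stepsizes are chosen.

THEOREM 5.1. *Let $n\ge4$ be even, $0<\gamma<1$, $\kappa\ge32/\gamma^2$, and $c=1$. There are a quadratic $f$, with Hessian eigenvalues $1$ and $1/\kappa$ and minimizer at the barycenter, and a point $x^0\ne x^*$ such that every sequence generated from $x^0$ by (1.3) and obeying (5.1) satisfies*

$$
f(x^r)-f(x^*)\ge\Big(1-\frac{64}{\gamma n\kappa}\Big)^r\big(f(x^0)-f(x^*)\big)\quad\forall r\ge0.
$$

*Proof.* Let $x^*$ be the barycenter. Let $v$ have half of its entries equal to $1/\sqrt n$ and half equal to $-1/\sqrt n$. Write $x-x^*=\lambda v+w$ with $\langle v,w\rangle=0$, and define

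$$
f(x)=\frac{\lambda^2}{2\kappa}+\frac{\|w\|^2}2,\qquad\Psi(x)=\frac{\lambda^2}{2\kappa}-\frac{\|w\|^2}2,\qquad x^0=x^*+\frac v{4n}.
$$

All iterates satisfy $f(x)\le f(x^0)$, and hence $\|x-x^*\|\le1/(4n)$. It follows that they are positive and that $\pi\le x$. Thus $\delta=\alpha\pi$, and (5.1) reads

$$
\Delta:=f(x)-f(x')\ge\gamma\alpha\|\pi\|^2.
$$

Since $\langle\nabla f(x),x'-x\rangle=-\alpha\|\pi\|^2$ and $\Delta\ge0$, expanding $f$ gives

$$
\tfrac12\|w'-w\|^2\le\alpha\|\pi\|^2\le\Delta/\gamma.
$$

Choose $k\ne j$ with $v_k=v_j$. The $j$th and $k$th entries of $w'-w$ differ by $t+\delta_k$, so $\|w'-w\|^2\ge t^2/2$. Consequently,

$$
|\lambda'-\lambda|\le\frac{2t}{\sqrt n}\le4\sqrt{\frac\Delta{\gamma n}}.\tag{5.2}
$$

We also have $t\le\alpha\sqrt n\|\pi\|$. Moreover, $\|w\|\le\|\nabla f(x)\|\le\|\pi\|$, because the entries of $\nabla f(x)=w+\lambda v/\kappa$ sum to zero. Hence

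$$
\|w\|\,|\lambda'-\lambda|\le2\alpha\|\pi\|^2\le2\Delta/\gamma.\tag{5.3}
$$

From $\Psi=\lambda^2/\kappa-f$ we get

$$
\Psi'-\Psi\ge\Delta-2|\lambda|\,|\lambda'-\lambda|/\kappa.
$$

If $\|w\|\ge4|\lambda|/(\gamma\kappa)$, the right-hand side is nonnegative by (5.3). Otherwise $\kappa\ge32/\gamma^2$ implies $\Psi\ge\lambda^2/(4\kappa)$, and (5.2) gives

$$
\Psi'-\Psi\ge\Delta-\frac{8|\lambda|}\kappa\sqrt{\frac\Delta{\gamma n}}\ge-\frac{16\lambda^2}{\gamma n\kappa^2}\ge-\frac{64}{\gamma n\kappa}\Psi.
$$

Since $\Psi(x^0)=f(x^0)>0$, $f\ge\Psi$, and $64/(\gamma n\kappa)<1$, the result follows by induction. □

Theorem 5.1 covers exact minimization over $\alpha$. In the example, the minimizing point is positive, so it minimizes a quadratic along a line and satisfies (5.1) with $\gamma=\frac12$.

We next show that condition (2.2) cannot be dropped from Theorem 4.3. The stepsizes below use knowledge of $x^*$ and are not proposed as a practical method.

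THEOREM 5.2. *Let $f$ be differentiable and strictly convex. From any $x^0\in\mathcal X$, some sequence of fewer than $2^n$ iterations (2.1), with unrestricted $\alpha_k\ge0$ and a suitable choice among tied pivots, reaches $x^*$.*

*Proof.* For $x\in\mathcal X$, a nonempty index set $I$, and a vector $l$ with $0\le l\le x_I$, let

$$
\mathcal S=\{y\in\mathcal X\mid y_I\ge l,\ y_k=x_k\ \forall k\notin I\},
$$

and let $y^*$ minimize $f$ over $\mathcal S$. We claim that fewer than $2^{|I|}$ iterations, all within $\mathcal S$, lead either to $y^*$ or to a point with $\pi_k>0$ for all $k\in I$. The theorem is the case $I=\{1,\dots,n\}$, $l=0$, in which the second outcome is impossible.

We use induction on $|I|$. For $|I|=1$, the set $\mathcal S$ is a single point. In general, if $x\ne y^*$, then $J=\{k\in I\mid x_k\ge y_k^*\}$ is a nonempty proper subset of $I$. Apply the induction hypothesis to $J$ with lower bounds $y_J^*$, and call the resulting point $y$.

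At $y$ we have $\pi_k>0$ for all $k\in J$. This needs proof only when $y$ solves the smaller problem. In that case there is a multiplier $\mu$ with $\nabla_kf(y)\ge\mu$ on $J$, with equality where $y_k>y_k^*$. Since $y\ne y^*$,

$$
0>\langle\nabla f(y),y^*-y\rangle=\sum_{k\in I\setminus J}(\nabla_kf(y)-\mu)(y_k^*-y_k).
$$

Each factor $y_k^*-y_k$ in the sum is positive. So some partial derivative is less than $\mu$, as required.

If $\pi_k>0$ for all $k\in I$, we stop. Otherwise choose a pivot $j\in I\setminus J$. The total surplus $\sum_{k\in J}(y_k-y_k^*)$ is at least $y_j^*-y_j$. Since $\pi_k>0$ on $J$, one iteration can raise $y_j$ to $y_j^*$ using only this surplus.

This round takes at most $2^{|J|}$ iterations and adds $j$ to $J$. Repeating it, we finish within $\sum_{m=1}^{|I|-1}2^m<2^{|I|}$ iterations. □

## 6. Concluding remarks

We have shown that, for large $n$ and $\kappa$, no stepsize rule improves the order of the worst-case rate that the Bertsekas algorithm attains with a constant stepsize. This answers the worst-case form of the question in [LuT93] for that algorithm. It does not say how often the slowdown occurs in applications. We mention three directions for further work.

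1. *Constants and degeneracy.* The thresholds in Theorem 4.3 are far beyond practical sizes. For $\Gamma=1$ they are $\kappa\ge48\cdot2^{28}$ and $n\ge6\cdot2^{91}$, and we have not tried to optimize them. Some restriction on $n$ is necessary, since for $n=2$ one exact step solves the problem. Our proof also uses the constraints $b_1,b_2\ge0$, which are active at $x^*$ with zero multipliers. We do not know whether an example with an interior solution gives the same bound for all stepsizes.

2. *Other versions of the algorithm.* Theorem 4.3 does not cover the second-derivative scaling of [BeG87, §5.7], whose ratio on our example grows with $\kappa$. Nor does it cover the rule of [Ber82] that takes the largest coordinate as the pivot. It would be of interest to know whether either version avoids the factor $n$ with suitable stepsizes.

3. *Routing costs.* Our quadratic belongs to the problem class of [LuT93], but we have not represented it as a sum of link costs in a network. Whether the bound for arbitrary stepsizes holds within that smaller class remains open.
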